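# The Critical Penalty in Lifting-Free Quadratic Sum-Of-Squares Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lifting-free regularization solves a quadratic Sum-Of-Squares (SOS) program by penalizing the Frobenius norm of its Gram matrix. This paper asks how small the penalty must be for the fitted polynomial, of degree $2d$, to stay close to the unregularized one for all data. In the Bombieri basis, the critical penalty is $1/d$ up to a logarithmic factor in one variable. In any fixed larger number of variables it is $4^{-d}$ up to a polynomial factor. The same separation between polynomial and exponential behavior holds in the monomial basis. The main step shows that every nonnegative univariate polynomial $p$ has a positive semidefinite Gram matrix of norm $O(\sqrt{d\log d})\,\|p\|$. It is obtained by averaging all spectral factorizations of $p$ with explicit weights.

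## 1. Introduction

Quadratic SOS programs arise when a polynomial is fitted to data under a sum-of-squares constraint. With one such constraint, they take the form

$$
\min_{p,X}\ f(p)=\tfrac12\langle p,Qp\rangle+\langle w,p\rangle
\quad\text{s.t.}\quad p=A(X):=\Phi^\top X\Phi,\quad X\succeq0. \tag{QSOS}
$$

Here $p$ has $n$ variables and degree at most $2d$, the vector $\Phi$ lists a basis of the polynomials of degree at most $d$, and $Q\succ0$. Machado, Drummond and Jones [1] avoid lifting the objective by solving instead

$$
\min_{p,X}\ f(p)+\tfrac\rho2\|X\|_F^2
\quad\text{s.t.}\quad p=A(X),\quad X\succeq0. \tag{Reg}
$$

Their suboptimality bound contains the term $\rho\|X^\star\|_F^2$, where $X^\star$ is an optimal Gram matrix. Further iterations do not reduce this term, and decreasing $\rho$ shortens the step size.

A user may know the size of the coefficients to expect in $p$, but the Gram matrix is only an auxiliary variable. Choosing $\rho$ therefore raises a question: *does a sum of squares with small coefficients have a small Gram matrix?* For $p$ in the SOS cone $\Sigma$, define

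$$
\gamma(p)=\min\{\|X\|_F: X\succeq0,\ A(X)=p\},
\qquad
\kappa=\sup_{0\ne p\in\Sigma}\frac{\gamma(p)}{\|p\|}.
$$

**Main Contributions.**

1. The critical penalty is $\kappa^{-2}$. For $Q=I$, the relative error of (Reg) is at most $1/2$ for all $w$ if and only if $\rho\le\kappa^{-2}$ (Theorem 2.3).
2. A generic nonnegative univariate polynomial is given an explicit Gram matrix whose squares undergo little cancellation at complex points (Theorem 3.3).
3. For $d\ge2$, the quantity $\kappa^2$ obeys the following bounds, with absolute constants $c,C>0$ (Lemma 2.1 and Theorems 4.2, 5.1 and 5.2).

| Variables | Basis | Lower bound on $\kappa^2$ | Upper bound on $\kappa^2$ |
|---|---|---|---|
| $n=1$ | Bombieri | $d/6$ | $Cd\log d$ |
| $n=1$ | monomial | $c\sqrt d$ | $Cd\log d$ |
| $n=2$ | Bombieri | $\frac12\binom{2d}{d}$ | $4^d$ |
| $n\ge3$ | Bombieri | $\frac12\binom{2d}{d}$ | $O_n(4^d d^{(n-2)/2})$ |

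The lower bound $\frac12\binom{2d}{d}$ for $n\ge2$ also holds in the monomial basis. Thus the exponent of $d$ for $n=1$ and the exponential rate for $n\ge2$ are determined in the Bombieri basis. In the monomial basis the separation is proved, but the exact rates remain open.

**Related Work.** Projection methods for computing Gram matrices are developed by Henrion and Malick [2]. Gärtner, Magron and Vallentin [3, Lemma 5.1] bound the norm of every positive semidefinite Gram matrix through the smallest eigenvalue of a moment matrix. In one variable, one can also apply coefficient bounds for polynomial factors, surveyed by Abbott [4], to a spectral factor. Any bound valid for all Gram matrices, or for all spectral factors, is necessarily exponential in $d$, even for $n=1$ (Remark 5.3). We know of no earlier subexponential bound on $\kappa$. The weak factorization theorems of Rochberg [5] and Volberg [6] give sums of products with controlled norms, but not sums of squares.

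The averaging weights used here come from the critical Ising model. Up to normalization, they are the terms of the Burkhardt–Guim formula for spin correlations, proved by Chelkak, Hongler and Izyurov [7, (1.4)]. Contour integration of the square of a holomorphic spinor is also a device from that literature, and Lemma 3.2 is used in this way. The principal minor expansion in Lemma 3.1 is standard for determinantal processes [8]. No theorem from these areas is needed below.

**Paper Structure.** Section 2 relates $\kappa$ to the regularization error. Section 3 constructs the Gram matrix, and Section 4 bounds its norm. Section 5 gives the lower bounds, and Section 6 concludes.

**Notation.** Polynomials are identified with their homogenizations in $x_0,\dots,x_n$. For a real or complex form $g=\sum_{|\alpha|=m}g_\alpha x^\alpha$, the *monomial* and *Bombieri* norms are given by

$$
\|g\|^2=\sum_\alpha|g_\alpha|^2
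\qquad\text{and}\qquad
\|g\|^2=\sum_\alpha\frac{\alpha!}{m!}|g_\alpha|^2 .
$$

The same choice is made in degrees $d$ and $2d$. The vector $\Phi$ consists of the monomials of degree $d$ scaled to norm one, and forms of degree $d$ are identified with their coordinate vectors. A decomposition $p=\sum g_i^2$ then has Gram matrix $X=\sum g_ig_i^\top$, with trace $\sum\|g_i\|^2$. Gram matrices are always positive semidefinite.

The Bombieri norm is invariant under unitary changes of variables. It satisfies $g(y)=\langle g,(y^\top x)^m\rangle$ for real $y$, and $|g(y)|\le\|g\|$ for complex unit vectors $y$.

The projection onto $\Sigma$ is $\mathcal P_\Sigma$, the positive part of a symmetric matrix $H$ is $H_+$, and $(a)_d=a(a+1)\cdots(a+d-1)$. The open unit disc is $\mathbb D$, its boundary is $\mathbb T$, and $\mathrm d^2z$ is area measure.

## 2. Reformulating the Regularization Error

The first lemma is a Gaussian version of the moment matrix bound in [3].

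**Lemma 2.1.** *In the Bombieri basis, every $X\succeq0$ satisfies*

$$
\|X\|_F^2\le 4^d\,\frac{(\frac12)_d\,(\frac{n+1}2)_d}{(d!)^2}\,\|A(X)\|^2 .
$$

*The constant is $O_n(4^dd^{(n-2)/2})$, and it is at most $4^d$ when $n=2$.*

*Proof.* Let $Z$ be a standard Gaussian vector in $\mathbb R^{n+1}$, and let $p=A(X)$. The top-degree part of the Hermite expansion of a real form $g$ of degree $d$ gives

$$
\mathbb E\,g(Z)^2\ge\sum_\alpha\alpha!\,g_\alpha^2=d!\,\|g\|^2 .
$$

Hence $d!\operatorname{tr}X\le\mathbb E\,p(Z)=\langle p,M\rangle$, where $M(x)=\mathbb E(Z^\top x)^{2d}=2^d(\frac12)_d\,|x|^{2d}$. Moreover,

$$
\|M\|^2=\mathbb E\,M(Z)=4^d(\tfrac12)_d(\tfrac{n+1}2)_d .
$$

The inequality follows from $\|X\|_F\le\operatorname{tr}X$, and the asymptotic estimate from Stirling's formula. For $n=2$ the constant equals $4^d\prod_{j\le d}(1-\frac1{4j^2})$. ∎

Consequently, in either basis, $\Sigma$ is closed and $\kappa$ is finite.

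The dual function in [1] penalizes $\|(A^*h)_+\|_F^2$ in place of the constraint $A^*h\preceq0$. The next lemma shows that $\kappa$ is the error-bound constant of this constraint.

**Lemma 2.2.** *The number $\kappa$ is the smallest constant such that, for every real form $h$ of degree $2d$,*

$$
\operatorname{dist}\bigl(h,\{h':A^*h'\preceq0\}\bigr)=\|\mathcal P_\Sigma h\|\le\kappa\,\|(A^*h)_+\|_F .
$$

*Proof.* The set on the left is the polar cone of $\Sigma$, so the equality is Moreau's decomposition. By the same decomposition, $\|\mathcal P_\Sigma h\|$ and $\|(A^*h)_+\|_F$ are the support functions of the compact convex sets

$$
U=\{p\in\Sigma:\|p\|\le1\},\qquad V=\{A(X):X\succeq0,\ \|X\|_F\le1\}.
$$

By definition, $\kappa$ is the smallest number with $U\subseteq\kappa V$. ∎

Fix $Q$, with extreme eigenvalues $\lambda_{\min}$ and $\lambda_{\max}$. Let $p_0$ be the optimal polynomial of (QSOS), and let $(p_\rho,X_\rho)$ solve (Reg). The worst relative error is

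$$
\beta(\rho)=\sup_{w:\ p_0\ne0}\frac{\|p_\rho-p_0\|}{\|p_0\|}.
$$

In least-squares regression with $Q\succ0$, every $w$ arises from some vector of responses.

**Theorem 2.3 (Critical Penalty).** *For every $\rho>0$,*

$$
1-\frac1{2\kappa}\sqrt{\frac{\lambda_{\max}}\rho}\ \le\ \beta(\rho)\ \le\ \frac\kappa2\sqrt{\frac\rho{\lambda_{\min}}} .
$$

*In particular, for $Q=I$, one has $\beta(\rho)\le\frac12$ if and only if $\rho\le\kappa^{-2}$.*

*Proof.* Let $X_0$ attain $\gamma(p_0)$. The optimality conditions give

$$
\langle Qp_0+w,\,p_\rho-p_0\rangle\ge0,\qquad
\langle Qp_\rho+w,\,p_0-p_\rho\rangle+\rho\langle X_\rho,X_0-X_\rho\rangle\ge0 .
$$

Adding them yields

$$
\lambda_{\min}\|p_\rho-p_0\|^2\le\rho\langle X_\rho,X_0-X_\rho\rangle\le\tfrac\rho4\gamma(p_0)^2,
$$

which proves the upper bound.

For the lower bound, let $0<\kappa'<\kappa$. By Lemma 2.2, there is an $h$ such that $p=\mathcal P_\Sigma h$ has norm one and $\|(A^*h)_+\|_F\le1/\kappa'$. For $t>0$, take $w=-Qp+t(p-h)$. The gradient of $f$ at $p$ is $t(p-h)$, which is nonnegative on $\Sigma$ and orthogonal to $p$. Hence $p_0=p$.

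Optimality of $X_\rho$ under scaling gives $\langle Qp_\rho+w,p_\rho\rangle+\rho\|X_\rho\|_F^2=0$. Since $\langle h,p_\rho\rangle\le\|X_\rho\|_F/\kappa'$, it follows that

$$
t\langle p,p_\rho\rangle
=\langle Q(p-p_\rho),p_\rho\rangle+t\langle h,p_\rho\rangle-\rho\|X_\rho\|_F^2
\le\frac{\lambda_{\max}}4+\frac{t^2}{4\rho\kappa'^2}.
$$

Choose $t=\kappa'\sqrt{\rho\lambda_{\max}}$, use $\|p-p_\rho\|\ge1-\langle p,p_\rho\rangle$, and let $\kappa'\to\kappa$. ∎

## 3. Averaging Method for Univariate Gram Matrices

In this section and the next, $n=1$. A binary form $p$ of degree $2d$ is called *generic* if it is positive on $\mathbb R^2\setminus\{0\}$ and has no repeated complex linear factor. Generic forms are dense in $\Sigma$.

Such a form has $2^d$ spectral factorizations $p=q\bar q$, up to a phase in $q$, where the bar conjugates coefficients. A single factor $q$ can be exponentially larger than $|p|^{1/2}$ at complex points. The construction avoids this in three stages:

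1. Average the factorizations, favoring those that assign nearby zeros to different factors.
2. Identify the average with a reproducing kernel on the disc.
3. Estimate that kernel by the residue theorem.

### 3.1. Weighted Average of Spectral Factorizations

Parametrize the complex projective line by

$$
\xi(z)=\tfrac1{\sqrt2}\bigl(1+z,\ i(1-z)\bigr),
$$

and write $g[z]=g(\xi(z))$. The linear map $(1,z)\mapsto\xi(z)$ is unitary, and $\overline{\xi(z)}=\bar z\,\xi(1/\bar z)$. Thus real points correspond to $\mathbb T$, and conjugation exchanges $\mathbb D$ with its exterior.

Let $p$ be generic, with zeros $a_1,\dots,a_d$ in $\mathbb D$. Let $\ell_j$ be the linear form with $\ell_j[z]=z-a_j$. Then $\bar\ell_j[z]=1-\bar a_jz$, and $p=c_0\prod_j\ell_j\bar\ell_j$ with $c_0>0$. For $S\subseteq\{1,\dots,d\}$, define

$$
q_S=\sqrt{c_0}\prod_{j\in S}\ell_j\prod_{j\notin S}\bar\ell_j,
\qquad
b_j(z)=\frac{z-a_j}{1-\bar a_jz},
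\qquad
B_S=\prod_{j\in S}b_j .
$$

With $B=\prod_jb_j$ and $E(z)=q_\emptyset[z]$, one has

$$
q_S[z]=E(z)B_S(z),\qquad p[z]=E(z)^2B(z).
$$

The Gram matrix is

$$
X=\sum_S\pi_S\,q_Sq_S^*,
\qquad
\pi_S\ \propto\ \prod_{j\in S,\ i\notin S}\frac1{|b_i(a_j)|},
\qquad\sum_S\pi_S=1. \tag{3.1}
$$

Complementing $S$ conjugates $q_S$. It also preserves $\pi_S$, because $|b_i(a_j)|=|b_j(a_i)|$. Hence $X$ is real and positive semidefinite, and $A(X)=\sum_S\pi_Sq_S\bar q_S=p$.

The Hermitian kernel of $X$ factors as

$$
K(z,\zeta):=\Phi[z]^\top X\,\overline{\Phi[\zeta]}
=E(z)\overline{E(\zeta)}\,(1-z\bar\zeta)\,k(z,\zeta), \tag{3.2}
$$

where

$$
k(z,\zeta)=k_\zeta(z):=\frac1{1-z\bar\zeta}\sum_S\pi_SB_S(z)\overline{B_S(\zeta)} .
$$

### 3.2. Closed Form of the Kernel

Let $\mathcal O$ be the space of functions holomorphic near $\overline{\mathbb D}$. It contains $k_\zeta$ for each $\zeta\in\mathbb D$. Define the positive measure

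$$
\nu=\frac{|\mathrm d\zeta|}{2\pi}\Big|_{\mathbb T}+\sum_{j=1}^d\tau_j\delta_{a_j},
\qquad \tau_j=\frac1{|B'(a_j)|}.
$$

The weights in (3.1) are chosen so that this one measure appears in both of the following lemmas.

**Lemma 3.1.** *For $F\in\mathcal O$ and $\zeta\in\mathbb D$, one has $\int F\,\overline{k_\zeta}\,\mathrm d\nu=F(\zeta)$.*

*Proof.* Put $s(z,\zeta)=(1-z\bar\zeta)^{-1}$, $\Gamma=(s(a_i,a_j))_{i,j}$ and $D=\operatorname{diag}(1/\tau_j)$. Cauchy's determinant formula reads

$$
\det\bigl(s(z_i,\zeta_j)\bigr)=\frac{\prod_{i<j}(z_i-z_j)(\bar\zeta_i-\bar\zeta_j)}{\prod_{i,j}(1-z_i\bar\zeta_j)} .
$$

Since $|B'(a_j)|=(1-|a_j|^2)^{-1}\prod_{i\ne j}|b_i(a_j)|$, the principal minors of $\Gamma$ satisfy

$$
\det\Gamma_S\prod_{j\in S}\tau_j=\prod_{j\in S,\ i\notin S}|b_i(a_j)|^{-1}.
$$

These are the unnormalized weights in (3.1).

By the same formula, bordering $\Gamma_S$ with a row for $z$ and a column for $\zeta$ multiplies its determinant by $s(z,\zeta)B_S(z)\overline{B_S(\zeta)}$. Expanding both determinants below in the diagonal entries of $D$ therefore gives

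$$
k(z,\zeta)=\frac1{\det(\Gamma+D)}
\det\begin{pmatrix}s(z,\zeta)&(s(z,a_j))_j\\ (s(a_i,\zeta))_i&\Gamma+D\end{pmatrix}.
$$

By the Schur complement formula,

$$
k(z,\zeta)=s(z,\zeta)-\sum_j\eta_j\,s(z,a_j),
\qquad\text{where }(\Gamma+D)\eta=(s(a_i,\zeta))_i . \tag{3.3}
$$

In particular, $k_\zeta(a_j)=\eta_j/\tau_j$. By Cauchy's integral formula, the circle contributes $F(\zeta)-\sum_j\bar\eta_jF(a_j)$ to $\int F\overline{k_\zeta}\,\mathrm d\nu$. The atoms contribute $\sum_j\bar\eta_jF(a_j)$. ∎

Formula (3.3) also computes $X$ from the zeros of $p$ by inverting one $d\times d$ matrix, without summing over subsets.

### 3.3. Pointwise Growth

**Lemma 3.2.** *There is a function $\omega$ of modulus one on the support of $\nu$ such that*

$$
\frac{F(z)}{B(z)}=\int\frac{F(\zeta)\,\omega(\zeta)}{\zeta-z}\,\mathrm d\nu(\zeta)
$$

*for all $F\in\mathcal O$ and $z\in\mathbb D\setminus\{a_1,\dots,a_d\}$.*

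*Proof.* The residue theorem gives

$$
\frac1{2\pi i}\int_{\mathbb T}\frac{F(\zeta)\,\mathrm d\zeta}{B(\zeta)(\zeta-z)}
=\frac{F(z)}{B(z)}+\sum_j\frac{F(a_j)}{B'(a_j)(a_j-z)} .
$$

Take $\omega(\zeta)=\zeta/B(\zeta)$ on $\mathbb T$ and $\omega(a_j)=-|B'(a_j)|/B'(a_j)$. ∎

**Theorem 3.3 (Pointwise Bound).** *Let $p=\sum_ig_i^2$ be a real decomposition with Gram matrix (3.1). For $z\in\mathbb D\setminus\{a_1,\dots,a_d\}$,*

$$
|p[z]|\ \le\ \sum_i|g_i[z]|^2\ \le\ \frac{|p[z]|}{\min_j|b_j(z)|}.
$$

*Proof.* The first inequality is the triangle inequality. For the second, apply Lemma 3.2 to $F(\zeta)=(1-\bar z\zeta)k_z(\zeta)^2$. The ratio $|1-\bar z\zeta|/|\zeta-z|$ equals $1$ on $\mathbb T$ and $1/|b_j(z)|$ at $a_j$. By Lemma 3.1, $\int|k_z|^2\,\mathrm d\nu=k(z,z)$. Hence

$$
\frac{(1-|z|^2)\,k(z,z)^2}{|B(z)|}\le\frac{k(z,z)}{\min_j|b_j(z)|}.
$$

Finally, $\sum_i|g_i[z]|^2=K(z,z)=|E(z)|^2(1-|z|^2)k(z,z)$ and $|p[z]|=|E(z)|^2|B(z)|$. ∎

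The loss depends only on the nearest zero, whatever the degree. The bound cannot be improved in general by more than a factor of two: for $d=1$, the unique Gram matrix has loss $\frac12(|b_1|+|b_1|^{-1})$.

## 4. Norm Analysis

The Frobenius norm also involves the off-diagonal values of $K$. These are controlled by applying Lemma 3.2 to a product of two different kernels.

Let $\sigma$ be the unitarily invariant probability measure on the complex projective line. In any unitary coordinate, $\mathrm d\sigma=\pi^{-1}(1+|z|^2)^{-2}\,\mathrm d^2z$. For a form $g$, the function $|g|$ on this line is its modulus at a unit representative.

**Theorem 4.1 (Weighted Frobenius Bound).** *Let $\psi\ge0$ be a bounded measurable function on the projective line, invariant under conjugation. Assume that*

$$
\|g\|^2\le\int|g|^2\psi\,\mathrm d\sigma
$$

*for all complex forms $g$ of degree $d$. Let $p$ be generic, and put $v=|p|\psi$. Then the matrix (3.1) satisfies*

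$$
\|X\|_F^2\le32e\,\|v\|_{L^2(\sigma)}^2\log\Lambda,
\qquad
\Lambda=\frac{8d\,\|v\|_{L^\infty(\sigma)}^2}{\|v\|_{L^2(\sigma)}^2}.
$$

*Proof.* The norm is first reduced to an integral of $|k|^2$. This integral is then estimated through Lemma 3.2, and the resulting singularities are integrated out.

**Step 1.** Let $G=\int\bar\Phi\,\Phi^\top\psi\,\mathrm d\sigma$, with $\Phi$ evaluated at unit representatives. Let $G_0$ be the same integral over $\mathbb D$. The assumptions give $G\succeq I$ and $G=G_0+\overline{G_0}$. Since $X$ is real and $0\preceq X\preceq X^{1/2}GX^{1/2}$,

$$
\|X\|_F\le\|X^{1/2}GX^{1/2}\|_F\le2\,\|X^{1/2}G_0X^{1/2}\|_F .
$$

Moreover,

$$
\|X^{1/2}G_0X^{1/2}\|_F^2
=\iint_{\mathbb D^2}\frac{|K(z,\zeta)|^2\,\psi(z)\psi(\zeta)}{(1+|z|^2)^d(1+|\zeta|^2)^d}\,\mathrm d\sigma(z)\,\mathrm d\sigma(\zeta).
$$

Define a finite measure on $\mathbb D$ by

$$
\mathrm d\mu=\frac{|E|^2\psi}{(1+|z|^2)^d}\,\mathrm d\sigma=\frac v{|B|}\,\mathrm d\sigma .
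$$

By (3.2) and $|1-z\bar\zeta|\le2$,

$$
\|X\|_F^2\le16J,\qquad J=\iint|k|^2\,\mathrm d\mu\,\mathrm d\mu . \tag{4.1}
$$

**Step 2.** Fix $r<1$. Let $\mu_r$ be the restriction of $\mu$ to $|z|\le r$, and let $J_r=\iint|k|^2\,\mathrm d\mu_r\,\mathrm d\mu_r$. The functions $k_t$ with $|t|\le r$ are uniformly bounded on $\overline{\mathbb D}$. Hence $J_r$ is finite, and Fubini's theorem applies below. Put

$$
Y(z,\zeta)=\int k_t(z)\overline{k_t(\zeta)}\,\mathrm d\mu_r(t),\qquad R(z)=Y(z,z).
$$

Then $J_r=\int R\,\mathrm d\mu_r$. By Lemma 3.1, also

$$
\iint|Y|^2\,\mathrm d\nu\,\mathrm d\nu
=\iint\Bigl|\int k_t\overline{k_{t'}}\,\mathrm d\nu\Bigr|^2\mathrm d\mu_r(t)\,\mathrm d\mu_r(t')=J_r . \tag{4.2}
$$

Apply Lemma 3.2 to $F=k_tk_{t'}$, take squared moduli, and integrate over $t$ and $t'$ with respect to $\mu_r$. For $z\in\mathbb D\setminus\{a_1,\dots,a_d\}$, this gives

$$
\frac{R(z)^2}{|B(z)|^2}
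=\iint\frac{Y(\zeta,\zeta')^2\,\omega(\zeta)\overline{\omega(\zeta')}}{(\zeta-z)\overline{(\zeta'-z)}}\,\mathrm d\nu(\zeta)\,\mathrm d\nu(\zeta').
$$

The function $|Y|$ is symmetric, so the arithmetic–geometric mean inequality yields

$$
\frac{R(z)^2}{|B(z)|^2}
\le\iint\frac{|Y(\zeta,\zeta')|^2}{|\zeta-z|^2}\,\mathrm d\nu(\zeta)\,\mathrm d\nu(\zeta'). \tag{4.3}
$$

**Step 3.** Let $\Delta(z)$ be the Euclidean distance from $z$ to $\mathbb T\cup\{a_1,\dots,a_d\}$. For $0<\theta<2$ and any $\zeta\in\mathbb C$, radial rearrangement gives

$$
\int_{\mathbb D}|z-\zeta|^{\theta-2}\,\mathrm d\sigma(z)\le\frac1\pi\int_{\mathbb D}|z|^{\theta-2}\,\mathrm d^2z=\frac2\theta . \tag{4.4}
$$

Multiply (4.3) by $\Delta(z)^\theta$, which is at most $|\zeta-z|^\theta$ on the support of $\nu$. Integrating in $z$ and using (4.2) and (4.4) gives

$$
\int_{\mathbb D}\Delta^\theta\frac{R^2}{|B|^2}\,\mathrm d\sigma\le\frac{2J_r}\theta .
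$$

By Cauchy–Schwarz,

$$
J_r^2\le\Bigl(\int_{\mathbb D}v\,\frac R{|B|}\,\mathrm d\sigma\Bigr)^2
\le\frac{2J_r}\theta\int_{\mathbb D}v^2\Delta^{-\theta}\,\mathrm d\sigma .
$$

Cancel $J_r$ and let $r\to1$. Monotone convergence yields

$$
J\le\frac2\theta\int_{\mathbb D}v^2\Delta^{-\theta}\,\mathrm d\sigma . \tag{4.5}
$$

**Step 4.** One has $\Delta^{-1/2}\le(1-|z|)^{-1/2}+\sum_j|z-a_j|^{-1/2}$. Direct integration of the first term, and (4.4) for the others, give

$$
\int_{\mathbb D}\Delta^{-1/2}\,\mathrm d\sigma\le\tfrac83+\tfrac43d\le4d .
$$

By conjugation symmetry, $\int_{\mathbb D}v^2\,\mathrm d\sigma=\frac12\|v\|_{L^2}^2$. The mean of $\Delta^{-1/2}$ under the probability measure on $\mathbb D$ proportional to $v^2\,\mathrm d\sigma$ is therefore at most $\Lambda$. For $\theta\le\frac12$, Jensen's inequality gives

$$
\int_{\mathbb D}v^2\Delta^{-\theta}\,\mathrm d\sigma\le\tfrac12\|v\|_{L^2}^2\,\Lambda^{2\theta}.
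$$

Since $\Lambda\ge8$, the choice $\theta=1/(2\log\Lambda)$ is allowed. Then (4.5) gives $J\le2e\|v\|_{L^2}^2\log\Lambda$, and (4.1) completes the proof. ∎

The main result follows by choosing a weight $\psi$ for each basis.

**Theorem 4.2 (Small Gram Matrices in One Variable).** *There is an absolute constant $C$ with the following property. For $d\ge2$, in either basis, every nonnegative univariate polynomial $p$ of degree at most $2d$ satisfies*

$$
\gamma(p)^2\le C\,d\log d\ \|p\|^2 .
$$

*Proof.* It suffices to treat generic $p$. Indeed, if generic forms converge to $p$ and have bounded Gram matrices, any limit point of those matrices is a Gram matrix of $p$.

In the Bombieri basis, the beta integral gives $\|g\|^2=(m+1)\int|g|^2\,\mathrm d\sigma$ for binary forms of degree $m$. Take $\psi=d+1$. Then

$$
\|v\|_{L^2}^2=\frac{(d+1)^2}{2d+1}\|p\|^2,
\qquad
\|v\|_{L^\infty}\le(d+1)\|p\|,
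$$

so $\Lambda\le8d(2d+1)$.

In the monomial basis, use the coordinate $t=x_1/x_0$ and the annulus $\Omega=\{1\le|t|^2\le1+1/d\}$, which has area $\pi/d$. Take $\psi=d\,(1+|t|^2)^{d+2}$ on $\Omega$, and $\psi=0$ elsewhere. Monomials are orthogonal on $\Omega$, so

$$
\int|g|^2\psi\,\mathrm d\sigma=\frac d\pi\int_\Omega|g(1,t)|^2\,\mathrm d^2t\ge\|g\|^2 .
$$

On $\Omega$, one has $v=d\,(1+|t|^2)^2|p(1,t)|$. There also $2\le1+|t|^2\le3$, and $1\le|t|^{2j}\le e^2$ for $0\le j\le2d$. Hence

$$
4d\,\|p\|^2\le\|v\|_{L^2}^2\le9e^2d\,\|p\|^2,
\qquad
\|v\|_{L^\infty}^2\le81e^2d^2(2d+1)\|p\|^2 .
$$

In both bases, $\|v\|_{L^2}^2=O(d)\|p\|^2$ and $\log\Lambda=O(\log d)$. Theorem 4.1 gives the result. ∎

**Corollary 4.3.** *Let $n=1$ and $d\ge2$. The following hold with an absolute constant $C'$.*

1. *In either basis, $\rho\le\varepsilon^2\lambda_{\min}/(C'd\log d)$ guarantees $\|p_\rho-p_0\|\le\varepsilon\|p_0\|$ for every $w$.*
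2. *In either basis, every $p\in\Sigma$ can be written as $g_1^2+g_2^2$ with $\|g_1\|^2+\|g_2\|^2\le C'd\sqrt{\log d}\,\|p\|$.*
3. *Let $H=(h_{i+j})_{i,j=0}^d$ be a real Hankel matrix. There is a positive semidefinite Hankel matrix $(h'_{i+j})$ with $\|h-h'\|_2\le C'\sqrt{d\log d}\,\|(-H)_+\|_F$.*

*Proof.* Part 1 follows from Theorem 2.3. For part 2 and generic $p$, some $S$ in (3.1) satisfies $\|q_S\|^2\le\operatorname{tr}X\le\sqrt{d+1}\,\|X\|_F$. Take its real and imaginary parts, and pass to a limit for general $p$. Part 3 is Lemma 2.2 applied to $-h$ in the monomial basis, where $A^*h=H$. ∎

## 5. Extremal Examples

The lower bounds come from polynomials with a unique Gram matrix of rank two. For such a matrix, $\|X\|_F^2\ge\frac12(\operatorname{tr}X)^2$.

**Theorem 5.1 (One Variable).** *For $n=1$ and $d\ge2$, one has $\kappa^2\ge d/6$ in the Bombieri basis and $\kappa^2\ge c\sqrt d$ in the monomial basis.*

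*Proof.* Let $h$ be a product of $d-1$ real linear forms. If $(x_0^2+x_1^2)h^2=\sum g_i^2$, then $h$ divides every $g_i$, by comparing orders of vanishing at real zeros. The quotients are linear forms whose squares sum to $x_0^2+x_1^2$. The only Gram matrix is therefore that of $(x_0h)^2+(x_1h)^2$.

In the Bombieri basis, use the unitary coordinates $u=(x_0+ix_1)/\sqrt2$ and $\bar u=(x_0-ix_1)/\sqrt2$. The form $h=u^{d-1}+\bar u^{d-1}$ splits over $\mathbb R$. Take

$$
p=u\bar u\,h^2=u^{2d-1}\bar u+2u^d\bar u^d+u\bar u^{2d-1}.
$$

Its Gram matrix has trace $\|uh\|^2=1+1/d$, so $\gamma(p)^2\ge\frac12$. On the other hand,

$$
\|p\|^2=\frac1d+\frac4{\binom{2d}d}\le\frac3d .
$$

In the monomial basis, let $m=\lfloor(d-1)/2\rfloor$ and $h=x_0^{d-1-2m}(x_0^2-x_1^2)^m$, and take $p=(x_0^2+x_1^2)h^2$. The forms $x_0h$ and $x_1h$ are orthogonal, so $\gamma(p)^2=2\binom{2m}m^2$. Parseval's identity and $|1+t|^2=4-|1-t|^2$ on $\mathbb T$ give

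$$
\|p\|^2=\int_{\mathbb T}|1+t|^2|1-t|^{4m}\frac{|\mathrm dt|}{2\pi}
=4\binom{4m}{2m}-\binom{4m+2}{2m+1}
=\frac2{2m+1}\binom{4m}{2m}.
$$

By Stirling's formula, $\gamma(p)^2/\|p\|^2\sim2\sqrt{d/\pi}$. ∎

The averaging method depends on having many factorizations to choose from. A second variable can remove this choice through an arbitrarily small perturbation.

**Theorem 5.2 (Several Variables).** *For $n\ge2$, in either basis, $\kappa^2\ge\frac12\binom{2d}d$.*

*Proof.* Write $(1+ix_1)^d=y_1+iy_2$ with real polynomials $y_1,y_2$. For $\varepsilon>0$, let

$$
p_\varepsilon=(y_1+\varepsilon x_2)^2+y_2^2=(1+x_1^2)^d+2\varepsilon x_2y_1+\varepsilon^2x_2^2 .
$$

Suppose that $p_\varepsilon=\sum g_i^2$. Leading terms of real squares cannot cancel, so $g_i=h_i(x_1)+c_i(x_1)x_2$. The identity $\sum c_i^2=\varepsilon^2$ forces each $c_i$ to be constant.

An orthogonal recombination of the $g_i$ preserves the Gram matrix, so one may assume $(c_i)=(\varepsilon,0,\dots,0)$. Comparing coefficients of $x_2$ then gives $h_1=y_1$, and hence $\sum_{i\ge2}h_i^2=y_2^2$.

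Every zero of $y_2$ satisfies $|1+ix_1|=|1-ix_1|$ and is therefore real. Thus each $h_i$ with $i\ge2$ is divisible by $y_2$, and by degree it is a constant multiple of $y_2$. The Gram matrix is consequently unique. It has rank two, and its trace is at least $\|y_1\|^2+\|y_2\|^2=\|(1+ix_1)^d\|^2$.

Letting $\varepsilon\to0$ yields

$$
\kappa^2\ge\frac{\|(1+ix_1)^d\|^4}{2\,\|(1+x_1^2)^d\|^2}.
$$

In the monomial basis, both polynomials have squared norm $\binom{2d}d$. In the Bombieri basis, their squared norms are $2^d$ and $4^d/\binom{2d}d$, respectively. In each case the ratio is $\frac12\binom{2d}d$. ∎

**Remark 5.3.** At $\varepsilon=0$, the same calculation exhibits a Gram matrix of the univariate polynomial $p=(1+x_1^2)^d$ with $\|X\|_F^2\ge\frac12\binom{2d}d\|p\|^2$. It comes from a single spectral factor. Theorem 4.2 therefore requires a choice of Gram matrix.

**Remark 5.4.** Since $\frac12\binom{24}{12}>10^6$, the penalty $\rho=10^{-6}$ with $Q=I$ allows a relative error above $1/2$ for bivariate polynomials of degree $24$. This is a worst case over all responses, including those far from the SOS model. It does not conflict with the experiments in [1], which use that penalty on exact data.

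## 6. Conclusion

The admissible penalty in lifting-free regularization is governed by the size of the smallest Gram matrix relative to its polynomial. In one variable, a weighted average of spectral factorizations keeps this ratio below $O(\sqrt{d\log d})$, and the exponent $1/2$ is optimal in the Bombieri basis. With two or more variables, the ratio can be exponentially large, and a penalty that works for all data must be exponentially small.

**Future Work.** It is not known whether the factor $\log d$ in Theorem 4.2 can be removed. In the univariate monomial basis, the growth exponent of $\kappa$ is located only between $1/4$ and $1/2$. The growth of $\kappa$ for fixed degree and increasing $n$ is also left open.

## References

[1] G. F. Machado, R. Drummond and M. Jones, *Lifting-free quadratic sum-of-squares programming*, arXiv:2607.13701, 2026.

[2] D. Henrion and J. Malick, *Projection methods for conic feasibility problems: applications to polynomial sum-of-squares decompositions*, Optim. Methods Softw. 26 (2011).

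[3] N. Gärtner, V. Magron and F. Vallentin, *Sums of squares in polynomial time*, arXiv:2606.25118, 2026.

[4] J. Abbott, *Bounds on factors in $\mathbb Z[x]$*, arXiv:0904.3057, 2009.

[5] R. Rochberg, *Toeplitz and Hankel operators on the Paley–Wiener space*, Integral Equations Operator Theory 10 (1987).

[6] A. Volberg, *Factorization of polynomials with estimates of norms*, Oper. Theory Adv. Appl. 149, Birkhäuser, 2004.

[7] D. Chelkak, C. Hongler and K. Izyurov, *Conformal invariance of spin correlations in the planar Ising model*, Ann. of Math. 181 (2015); arXiv:1202.2838.

[8] A. Kulesza and B. Taskar, *Determinantal point processes for machine learning*, Found. Trends Mach. Learn. 5 (2012).
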